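# An all-or-nothing transition for the noising of a spherical random field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the Ornstein–Uhlenbeck noising of an infinite-dimensional score-based generative model starts to destroy information on the data, and when it produces a density with respect to its Gaussian equilibrium. In finite dimension both happen immediately. We show that for the sine-Gordon field on the sphere, with $4\pi\le\beta_{\rm SG}^2<6\pi$, both happen at time $t_*=\log(\beta_{\rm SG}^2/4\pi)$. Up to and including $t_*$, one noisy sample determines every harmonic coefficient of degree $\ell\ge1$ of the clean field. After $t_*$ it determines no non-trivial event, and its law is equivalent to that of pure noise. We also find the exponents with which relative entropy and Fisher information blow up at $t_*$.

## 1. Introduction

A score-based generative model (SGM) corrupts its data with noise and learns to undo the corruption. For random fields, Greco [Gre25] fixes a centred Gaussian measure $\mathfrak m$ on a Hilbert space $\mathrm H$ and uses the Ornstein–Uhlenbeck (OU) process of Malliavin calculus,
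$$
\mathrm dX_t=-\tfrac12X_t\,\mathrm dt+\mathrm dW^{\mathfrak m}_t,\qquad X_0\sim\mu .\tag{1}
$$
Thus $X_t=e^{-t/2}X_0+\sqrt{1-e^{-t}}\,Z$, with $Z\sim\mathfrak m$ independent of $X_0$. We write $\mu_t$ for the law of $X_t$. Training amounts to learning the denoiser $\mathbb E[X_0|X_t]$. The convergence bound of [Gre25, Section 5] is uniform in the resolution, provided that the relative entropy and Fisher information
$$
\mathscr H(\mu|\mathfrak m)=\mathbb E_\mu\log\tfrac{\mathrm d\mu}{\mathrm d\mathfrak m},\qquad I(\mu|\mathfrak m)=\mathbb E_{\mathfrak m}\Big\|\bar\nabla\sqrt{\tfrac{\mathrm d\mu}{\mathrm d\mathfrak m}}\Big\|^2_{\mathcal H_{\mathfrak m}}
$$
are finite. Here $\bar\nabla$ is the Malliavin gradient and $\mathcal H_{\mathfrak m}$ is the Cameron–Martin space.

In $\mathbb R^d$, data without a density are handled by stopping the backward process at a small time $t>0$. This gains a density and loses some information on $X_0$, however small $t$ is. For a centred isotropic Gaussian field on the sphere, with isotropic noise, Kakutani's theorem shows that $\mu_t\ll\mathfrak m$ holds either for all $t>0$ or for none. This leads to our question.

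*Can a random field need a positive, finite amount of noise before it acquires a density? If so, how much information has been lost by then?*

We show that a classical isotropic field does need such an amount, and that by then nothing has been lost except one integer.

### 1.1. The sine-Gordon field as data

Fix $\kappa>0$ and put $A=\kappa^2-\Delta_{\mathbb S^2}$. Let $\mathfrak m$ be the law on $\mathrm H=H^{-1}(\mathbb S^2)$ of the centred Gaussian field whose covariance, in the $L^2$ pairing, is $4\pi A^{-1}$. Up to normalisation this is the Whittle–Matérn field of smoothness $\beta=1/2$, that is, the massive free field. Remark 9 covers every $\beta>1/2$. Set
$$
k_s=4\pi e^{-sA},\qquad K_{u,s}=\int_u^sk_v\,\mathrm dv,\qquad K_s=K_{s,\infty}.
$$
We identify these operators with their kernels, and a superscript $\circ$ denotes the constant value on the diagonal.

Throughout, $z>0$ and $1\le b<3/2$ are fixed. The usual sine-Gordon parameter is $\beta_{\rm SG}^2=4\pi b$. Define
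$$
V_\varepsilon(\phi)=2z\,e^{bK^\circ_\varepsilon/2}\int_{\mathbb S^2}\cos(\sqrt b\,\phi(x))\,\mathrm dx,\qquad \mu^\varepsilon\propto e^{V_\varepsilon}\,\mathcal N(0,K_\varepsilon).
$$
Our data law $\mu$ is the weak limit of $\mu^\varepsilon$ as $\varepsilon\downarrow0$ (Proposition 1). It is isotropic because each $\mu^\varepsilon$ is.

### 1.2. Main contributions

Let $t_*=\log b$. In Theorem 4 we prove that for $0\le t\le t_*$ we have $\mu_t\perp\mathfrak m$, and there is a Borel map $\Theta_t$ such that
$$
X_0-\Theta_t(X_t)\ \text{ is almost surely a constant in }\ \tfrac{2\pi}{\sqrt b}\mathbb Z .
$$
Every harmonic coefficient of $X_0$ has received independent Gaussian noise, and yet those of degree $\ell\ge1$ are recovered without error.

In Theorem 3 we prove that for $t>t_*$ the law $\mu_t$ is equivalent to $\mathfrak m$, with a density in $L^p$ for every finite $p$. Moreover, no non-trivial event concerning $X_0$ can then be decided from $X_t$. Theorem 10 gives the critical exponents: as $t\downarrow t_*$,
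$$
\mathscr H(\mu_t|\mathfrak m)\asymp(t-t_*)^{-\frac1{2-b}},\qquad I(\mu_t|\mathfrak m)\asymp(t-t_*)^{-\frac{3-b}{2-b}} .
$$
So early stopping restores the hypotheses of [Gre25] exactly when $t>t_*$. By Corollary 8, stopping just after $t_*$ and applying the denoiser once reproduces the data, apart from the monopole, with arbitrarily small error.

The mechanism can be described informally as follows. Write $\sqrt b\,X_0=\sqrt c\,X_t+\sqrt\gamma\,\xi$, with $c=be^{-t}$ and $\gamma=b-c$. The interaction couples the observed exponential $e^{i\sqrt cX_t}$ to the hidden one $e^{i\sqrt\gamma\xi}$. Each length scale $\sqrt s$ of $X_t$ therefore gives a noisy measurement of the hidden exponential, with precision $s^{-c}\,\mathrm ds$. The total precision is infinite exactly when $c\ge1$.

Our results do not cover $b\ge3/2$, and we give no rate for the approximation of $\Theta_t$ at finite resolution.

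### 1.3. Comparison with existing literature

Well-posedness and entropic results for SGMs on function spaces usually assume that the data have a Gaussian density or lie in the Cameron–Martin space [PMRW24, Gre25, PP26]. In [PP26], data of the second kind acquire a density after an arbitrarily short run of a different dynamics, whose rates depend on the frequency. Spherical models with finitely many coefficients are studied in [MBD26].

The closest result is due to Gubinelli and Meyer [GM24, Theorem 1.4]. They prove that the planar finite-volume sine-Gordon measure is singular to the free field for $4\pi\le\beta_{\rm SG}^2<6\pi$; see [GK25] for a hierarchical model. This corresponds to our singularity statement at $t=0$. Their proof detects the drift of a Wick-ordered cosine, and Lemma 6 extends that idea to a partially observed field. To our knowledge, exact denoising, the critical time and the exponents are new in any geometry.

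Several tools are borrowed. The expansion of the effective potential and the three-charge bound come from [BK87, BB21]. Its truncation by a martingale identity comes from [LRV19, GM24], and the coupling with the free field from [BH22, GM24]. In particular, Proposition 1(ii)–(iii) is essentially known in flat geometry. Our replicated gas resembles that of [CO82]. The recovery of a Gaussian field from its imaginary chaos is a theorem of Aru and Junnila [AJ21], and Lemma 7(ii) adapts their argument to the sphere. A related lattice reconstruction problem is treated in [GS20].

A finite threshold for absolute continuity alone can be read off from multiplicative chaos [Sha16], by adding to the free field a logarithmic singularity at a uniform point. In that example no harmonic coefficient is recoverable. All-or-nothing transitions in sparse estimation [RXZ19] and the collapse of diffusion models onto a training set [BBBM24] concern sequences of discrete priors in growing dimension. Here the transition occurs for one fixed continuum Gibbs measure.

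## 2. Scale decomposition of the data

Constants may depend on $b,z,\kappa$, and on the number of replicas $p$ when it appears. They never depend on the cut-off, the scale or $t$, unless we say so. We write $d=d(x,y)$ for the geodesic distance and $\Phi(f)=\int\Phi f$ for the bilinear pairing. The real spherical harmonics are $Y_{\ell,m}$, and $\Pi_L$ projects onto degrees at most $L$. The average of $\Phi$ is $\mathrm{av}\,\Phi$.

We use the classical heat kernel estimates, valid for $0<s\le1$ and $i,j\in\{0,1\}$:
$$
k_s\ge0,\qquad k_s^\circ=s^{-1}+O(1),\qquad |\nabla_x^i\nabla_y^jk_s(x,y)|\lesssim s^{-1-(i+j)/2}e^{-d^2/Cs}.
$$
By integration, for $0\le u\le s\le1$,
$$
K_{u,s}(x,y)=\log\frac{s+d^2}{u+d^2}+O(1),\qquad K_{u,s}(x,y)\lesssim e^{-d^2/Cs}\ \text{ if }d^2\ge s,\tag{2}
$$
$$
|\nabla_xK_u|\lesssim(u+d^2)^{-1/2},\quad|\nabla_x\nabla_yK_u|\lesssim(u+d^2)^{-1},\quad\|k_s(x,\cdot)-k_s(y,\cdot)\|_{L^1}\lesssim\frac d{\sqrt s}.\tag{3}
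$$
In particular $K_u(x,y)=-\log(u+d^2)+O(1)$ and $0\le K_s^\circ-K_s(x,y)\lesssim d^2/s$.

Let $\mathrm R$ be the law of the centred Gaussian process $(\phi_s)_{0<s\le1}$ with covariance $K_{u\vee s}$. Each $\phi_s$ is smooth. The process is a continuous martingale **as $s$ decreases**, for the filtration $\mathcal F_s=\sigma(\phi_u:u\ge s)$. All stochastic calculus below runs in this direction. The limit $\phi_0\in\mathrm H$ has law $\mathfrak m$.

Since $K_s=e^{-sA}K_0$, the bridge $B_s=\phi_s-e^{-sA}\phi_0$ is independent of $\phi_0$. For a law $\nu$ on $\mathrm H$, let $\mathrm R^\nu$ be the law of $(e^{-sA}\Phi+B_s)_s$, where $\Phi\sim\nu$ is independent of $B$. Singularity, densities and relative entropy are the same for the pair $(\mathrm R^\nu,\mathrm R)$ as for $(\nu,\mathfrak m)$.

Finally put $z_s=ze^{bK_s^\circ/2}\asymp s^{-b/2}$ and
$$
\mathcal Z_\varepsilon=\mathbb E_{\mathrm R}e^{V_\varepsilon(\phi_\varepsilon)},\qquad\mathrm P^\varepsilon=\mathcal Z_\varepsilon^{-1}e^{V_\varepsilon(\phi_\varepsilon)}\,\mathrm R .
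$$

**Proposition 1.**

(i) *Let $p\ge2$, $0\le r<1/b$ and $\lambda=(1-br)^{-1}$. Let $\phi^1,\dots,\phi^p$ be jointly Gaussian, each with law $\mathrm R$, with cross-covariances $rK_{u\vee s}$. Then*
$$
\mathbb E\exp\sum_{j=1}^pV_\varepsilon(\phi^j_\varepsilon)\le\mathcal Z_\varepsilon^p\exp\big(C_p\lambda^{1/(2-b)}\big).
$$

(ii) *There is a probability $\mathrm Q^\varepsilon$ with $\mathrm P^\varepsilon\le C\,\mathrm Q^\varepsilon$ under which $\phi_s=g_s+h_s$, where $g$ is a martingale with law $\mathrm R$ and $h_s=\int_s^1v_u\,\mathrm du$. For $\varepsilon<u\le1$ the following deterministic bounds hold:*
$$
\big\|v_u+2\sqrt b\,z_u\,k_u\sin(\sqrt b\phi_u)\big\|_\infty\lesssim u^{1-b},\qquad\|v_u\|_\infty\lesssim u^{-b/2},\qquad\|h_u\|_{C^{1/2}}\lesssim1 .
$$

(iii) *The laws $\mu^\varepsilon$ converge weakly on $\mathrm H$ to a law $\mu$ with finite second moment. Moreover $\mathrm P^\varepsilon\to\mathrm R^\mu$ in total variation on each $\mathcal F_s$, $s>0$.*

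*Proof.* We treat $p=1$ together with $p\ge2$, setting $\lambda=1$ when $p=1$.

**Step 1: an approximate effective potential.** Write $\phi^j=e_j\cdot\Phi$, where $\Phi$ has $p$ independent components with law $\mathrm R$ and the unit vectors $e_j$ satisfy $e_i\cdot e_j=r$ for $i\ne j$. A particle is a pair $\zeta=(x,a)$ with charge $a\in\{\pm\sqrt b\,e_j\}$. The integral $\int\mathrm d\zeta$ sums over $a$ and integrates over $x$. An integrable, rotation-invariant kernel $F(\zeta_1,\dots,\zeta_n)$ defines a functional
$$
F(\Phi)=\int F(\zeta_1,\dots,\zeta_n)\,e^{i\sum_ja_j\cdot\Phi(x_j)}\,\mathrm d\zeta_1\cdots\mathrm d\zeta_n .
$$
The operator $T_{u,s}F(\Phi)=\mathbb EF(\Phi+\Phi_u-\Phi_s)$ multiplies the kernel by $e^{-\mathcal E_{u,s}}$, where
$$
\mathcal E_{u,s}=\tfrac12\sum_{i,j}a_i\cdot a_j\,K_{u,s}(x_i,x_j).
$$
The carré du champ at scale $s$ is $\Gamma_s(F,G)=\iint k_s(x,y)\,DF(x)\cdot DG(y)$, where $D$ is the $L^2$ gradient. Define
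$$
[F]_s=\int|F(\zeta_1,\dots,\zeta_n)|\,\Big\|\sum_ja_jk_{s/2}(x_j,\cdot)\Big\|_{L^1}\mathrm d\zeta_1\cdots\mathrm d\zeta_n .
$$
By rotation invariance, $\int|F|\,|\sum_ja_jk_{s/2}(x_j,y)|\,\mathrm d\zeta$ does not depend on $y$. Averaging over $y$, and using $k_s=k_{s/2}k_{s/2}/4\pi$, we get
$$
\|k_{s/2}DF\|_\infty\le[F]_s,\qquad|\Gamma_s(F,G)|\le[F]_s[G]_s .\tag{4}
$$

For $\varepsilon\le s\le1$, consider the real functional $U_s=U^1_s+U^2_s+U^3_s$. Here $U^1_s$ has the constant one-particle kernel $z_s$, and
$$
U_s^2=\tfrac12\int_\varepsilon^sT_{u,s}\Gamma_u(U^1_u,U^1_u)\,\mathrm du,\qquad U^3_s=\int_\varepsilon^sT_{u,s}\Gamma_u(U^1_u,U^2_u)\,\mathrm du .
$$
Then $U_\varepsilon=\sum_jV_\varepsilon(\phi^j)$ and $U^1_s=T_{\varepsilon,s}U_\varepsilon$. Direct integration gives the kernel
$$
U^2_s(\zeta_1,\zeta_2)=\tfrac12z_s^2\big(e^{-a_1\cdot a_2K_{\varepsilon,s}(x_1,x_2)}-1\big).
$$
Let $N$ be the martingale part of $U_u(\Phi_u)$ between the scales $s$ and $\varepsilon$. Its bracket $\int_\varepsilon^s\Gamma_u(U_u,U_u)\,\mathrm du$ is bounded for fixed $\varepsilon$. Itô's formula gives
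$$
U_\varepsilon(\Phi_\varepsilon)=U_s(\Phi_s)+N-\tfrac12\langle N\rangle+\int_\varepsilon^s\mathrm{Err}_u\,\mathrm du,\tag{5}
$$
where $\mathrm{Err}_u=\Gamma_u(U_u^1,U_u^3)+\tfrac12\Gamma_u(U_u^2+U_u^3,U_u^2+U_u^3)$.

**Step 2: kernel bounds.** Clearly $[U_s^1]_s\lesssim s^{-b/2}$. By (2), the kernel of $U_s^2$ is bounded by $Cs^{-b}e^{-d^2/Cs}$ when $d^2\ge s$, and by $Cs^{-b}(s/d^2)^{(-a_1\cdot a_2)_+}$ when $d^2\le s$.

Call a pair neutral if $a_2=-a_1$. For other pairs the last exponent is at most $br$, and it is zero if $p=1$. So the non-neutral part of the kernel has $L^1$ norm $\lesssim\lambda s^{1-b}$. For neutral pairs the exponent is $b$, but (3) supplies a factor $d/\sqrt s$ in $[\cdot]_s$. Since $2b-1<2$, we obtain $[U^2_s]_s\lesssim\lambda s^{1-b}$.

The three-particle kernel of $\Gamma_u(U^1_u,U^2_u)$ has $L^1$ norm $\lesssim z_u[U^2_u]_u\lesssim\lambda u^{1-3b/2}$. By Lemma 2 below,
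$$
[U_s^3]_s\lesssim\|U^3_s\|_{L^1}\lesssim\lambda\int_0^s(u/s)^{b/2}u^{1-3b/2}\,\mathrm du\lesssim\lambda s^{2-3b/2}\le\lambda s^{1-b}.
$$
Now (4) gives $|\mathrm{Err}_u|\lesssim\lambda^2u^{2-2b}$, which is integrable. The exponential of $N-\frac12\langle N\rangle$ has conditional mean one, so
$$
\log\mathbb E\big[e^{U_\varepsilon(\Phi_\varepsilon)}\,\big|\,\mathcal F_s\big]=U_s(\Phi_s)+O(\lambda^2s^{3-2b}).\tag{6}
$$

**Step 3: proof of (i).** Let $n_\varepsilon=z^2\iint e^{bK_\varepsilon}$. The neutral part of $U_s^2$, minus $pn_\varepsilon$, equals
$$
z^2\sum_j\iint\Big\{(e^{bK_{\varepsilon,s}}-1)\Big[e^{bK_s^\circ}\cos\big(\sqrt b(\phi^j(x)-\phi^j(y))\big)-e^{bK_s}\Big]-e^{bK_s}\Big\}\,\mathrm dx\,\mathrm dy.\tag{7}
$$
The square bracket is at most $Cs^{-b}d^2/s$, so (7) is at most $Cs^{1-b}$. Together with Step 2, this gives
$$
U_s\le pn_\varepsilon+C(s^{-b/2}+\lambda s^{1-b}).\tag{8}
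$$
Evaluated at the Gaussian field $\Phi_s$, the square bracket has mean zero. For $p=1$ it follows that $\mathbb E_{\mathrm R}U_1(\phi_1)\ge n_\varepsilon-C$. By (6) and Jensen's inequality,
$$
\log\mathcal Z_\varepsilon\ge n_\varepsilon-C.\tag{9}
$$
For $p\ge2$ choose $s=\lambda^{-1/(2-b)}$, so that $\lambda s^{1-b}=\lambda^2s^{3-2b}=s^{-1}$. Then (6), (8) and (9) prove (i).

**Step 4: proof of (ii).** Take $p=s=1$ in (5) and set $\mathrm Q^\varepsilon=e^{N-\langle N\rangle/2}\,\mathrm R$. Then (5), (8) and (9) give $\mathrm P^\varepsilon\le C\mathrm Q^\varepsilon$. By Girsanov's theorem the drift is $v_u=k_uDU_u(\phi_u)\mathbf 1_{u>\varepsilon}$. The first two bounds follow from (4) and Step 2. Since $k_u=e^{-uA/2}k_{u/2}$, we also have $\|v_u\|_{C^{1/2}}\lesssim u^{-b/2-1/4}$, which is integrable.

**Step 5: proof of (iii).** Take $p=1$, and fix $s$ and a smooth $\phi$. The square bracket in (7) is $O(d^2)$. By dominated convergence there and in $U^3_s$, the quantity $U_s(\phi)-n_\varepsilon$ has a finite limit as $\varepsilon\downarrow0$. By (8), the probabilities proportional to $e^{U_s(\phi_s)}\mathrm R$ converge in total variation. By (6) they are within $O(s^{3-2b})$ of $\mathrm P^\varepsilon$ on $\mathcal F_s$. Since $s$ can be arbitrarily small, $(\mathrm P^\varepsilon)$ is Cauchy in total variation on each $\mathcal F_s$.

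By (ii), $\sup_{\varepsilon<s}\mathbb E_{\mathrm P^\varepsilon}\|\phi_\varepsilon-\phi_s\|^2_{\mathrm H}\to0$ as $s\downarrow0$. Hence the laws $\mu^\varepsilon$ of $\phi_\varepsilon$ are Cauchy in the Prokhorov metric. Their second moments are bounded, again by (ii).

Under $\mathrm P^\varepsilon$, the process $(\phi_s-e^{-(s-\varepsilon)A}\phi_\varepsilon)_{s\ge\varepsilon}$ is independent of $\phi_\varepsilon$ and has the same law as under $\mathrm R$. Letting $\varepsilon\downarrow0$ identifies the limit of $\mathrm P^\varepsilon$ as $\mathrm R^\mu$. ∎

It remains to prove the energy bound used in Step 2.

**Lemma 2.** *For three particles and $0<u\le s\le1$, we have $e^{-\mathcal E_{u,s}}\lesssim(u/s)^{b/2}$.*

*Proof.* Put $\Lambda=K^\circ_{u,s}=\log(s/u)+O(1)$ and $K_{ij}=K_{u,s}(x_i,x_j)\in[0,\Lambda]$. If the three charges have the same sign, then $\mathcal E_{u,s}\ge\frac32b\Lambda$.

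Otherwise, let particle 1 have the opposite sign to the other two. Put $c_{ij}=|a_i\cdot a_j|\in\{br,b\}$, labelled so that $c_{12}\ge c_{13}$. Then $c_{23}\ge c_{13}$, because $c_{13}=b$ forces all three particles to belong to one replica. By (2) and the triangle inequality, $K_{23}\ge\min(K_{12},K_{13})-C$. Therefore
$$
\tfrac32b\Lambda-\mathcal E_{u,s}=c_{12}K_{12}+c_{13}K_{13}-c_{23}K_{23}\le(c_{12}-c_{13})K_{12}+c_{13}(K_{12}+K_{13}-K_{23})\le b\Lambda+C.\qquad∎
$$

## 3. Absolute continuity after the critical time

We noise all scales together. Fix $t\ge0$ and put
$$
r=e^{-t},\qquad c=br,\qquad\gamma=b(1-r).
$$
Thus $t>t_*$ means $c<1$. For a pair of paths $(\phi,w)$ define
$$
\psi=\sqrt r\,\phi+\sqrt{1-r}\,w,\qquad\xi=\sqrt{1-r}\,\phi-\sqrt r\,w,\qquad\text{so that}\quad\sqrt b\,\phi=\sqrt c\,\psi+\sqrt\gamma\,\xi.\tag{10}
$$
Under $\mathrm R\otimes\mathrm R$, the paths $\psi$ and $\xi$ are independent with law $\mathrm R$.

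Under $\mathbb P=\mathrm R^\mu\otimes\mathrm R$, the pair $(\phi_0,\psi_0)$ is distributed as $(X_0,X_t)$. Rotating the two bridges shows that $\psi\sim\mathrm R^{\mu_t}$, and that the bridge of $\psi$ is independent of $(\psi_0,\xi_0)$. Similarly $\xi\sim\mathrm R^{\mu_{t'}}$, where $e^{-t'}=1-r$ and $\mu_\infty=\mathfrak m$.

**Theorem 3.** *Let $t>t_*$. Then $\mu_t$ is equivalent to $\mathfrak m$, and for every integer $p\ge2$ its density satisfies*
$$
\log\int\rho_t^p\,\mathrm d\mathfrak m\le C_p\,(1-be^{-t})^{-1/(2-b)}.\tag{11}
$$
*Moreover, $\mathbb P(X_0\in E\,|\,X_t)>0$ almost surely for every Borel set $E$ with $\mu(E)>0$.*

*Proof.* Under $\mathrm P^\varepsilon\otimes\mathrm R$, the path $\psi$ has density
$$
\rho^\varepsilon(\psi)=\mathcal Z_\varepsilon^{-1}\,\mathbb E_{\xi\sim\mathrm R}\exp V_\varepsilon(\sqrt r\psi_\varepsilon+\sqrt{1-r}\,\xi_\varepsilon)
$$
with respect to $\mathrm R$. Write its $p$-th power using independent copies $\xi^1,\dots,\xi^p$. The fields $\sqrt r\psi+\sqrt{1-r}\,\xi^j$ are those of Proposition 1(i), so $\log\mathbb E_{\mathrm R}(\rho^\varepsilon)^p\le C_p\lambda^{1/(2-b)}$.

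Let $F$ be bounded and continuous on $\mathrm H$. Apply Hölder's inequality to $\mathbb E_{\mathrm R}[\rho^\varepsilon F(\psi_\varepsilon)]$ and let $\varepsilon\downarrow0$. This gives
$$
\Big|\int F\,\mathrm d\mu_t\Big|\le\exp\big(C_p\lambda^{1/(2-b)}/p\big)\,\|F\|_{L^{p/(p-1)}(\mathfrak m)}.
$$
By duality, $\mu_t\ll\mathfrak m$ and (11) holds.

Now take $t_*<u<t$. The measure obtained by running (1) from $\mathbf 1_E\mu$ for time $u$ is dominated by $\mu_u$. It therefore has a non-zero density $\rho^E_u\in L^2(\mathfrak m)$. The OU semigroup maps non-zero, non-negative functions to almost everywhere positive ones [Bor82], so $\rho_t^E>0$ almost everywhere. The conditional probability in the statement equals $(\rho_t^E/\rho_t)(X_t)$. Taking $E=\mathrm H$ gives the equivalence. ∎

## 4. Exact denoising up to the critical time

Consider the observed and hidden Wick exponentials
$$
O_s=e^{-i\sqrt c\,\psi_s+cK_s^\circ/2},\qquad M_s=e^{i\sqrt\gamma\,\xi_s+\gamma K_s^\circ/2}.
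$$
Their moduli are deterministic, of order $s^{-c/2}$ and $s^{-\gamma/2}$. Under $\mathrm R$ they are martingales. Since $\|k_u\|_{L^2\to L^2}\le4\pi$, the brackets of the real and imaginary parts of $O_\cdot(f)$ and $M_\cdot(f)$ over $[s,s']$ are at most
$$
C\|f\|_{L^2}^2\int_s^{s'}u^{-c}\,\mathrm du\qquad\text{and}\qquad C\|f\|_{L^2}^2\int_s^{s'}u^{-\gamma}\,\mathrm du,\tag{12}
$$
respectively. For $\gamma<1$, it follows that $M_s$ converges in $H^{-2}$, almost surely and in mean square. The limit $M$ is the imaginary chaos of $\xi$.

Fix numbers $b-1<\gamma_0<\alpha<1/2$ and put $\theta=(\alpha-\gamma_0)/2$. From now on we assume $\gamma\le\gamma_0$. This covers $[0,t_*]$ and a right neighbourhood of $t_*$, and it implies $c>1/2$. Since $be^{-t'}=\gamma<1/2$, Theorem 3 shows that
$$
\text{the }\mathbb P\text{-law of }\xi\text{ has a density bounded in }L^2(\mathrm R),\text{ uniformly in }t.\tag{13}
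$$
In particular, $M$ is also defined under $\mathbb P$.

**Theorem 4 (Exact denoising).** *Let $0\le t\le t_*$. Then $\mu_t\perp\mathfrak m$, and there is a Borel map $\Theta_t:\mathrm H\to\mathrm H$ such that $X_0-\Theta_t(X_t)$ is almost surely a constant in $2\pi b^{-1/2}\mathbb Z$.*

*Proof.* Set
$$
\omega_u=zc\int k_u(x,y)e^{cK_u(x,y)}\,\mathrm dy\asymp u^{-c},\qquad\Omega_{s,s'}=\int_s^{s'}\omega_u\,\mathrm du .
$$
Since $c\ge1$, we have $\Omega_{s,1}\to\infty$ and $\int_s^1u^{\theta-c}\,\mathrm du=o(\Omega_{s,1})$ as $s\downarrow0$. By Lemma 6 below, for every smooth $f$,
$$
\frac{O_s(f)}{\Omega_{s,1}}\longrightarrow M(f)\qquad\text{in }L^2(\mathbb P).\tag{14}
$$
When $\psi\sim\mathrm R$, the same ratio tends to zero by (12). Choose a subsequence along which both limits hold almost surely for all $f=Y_{\ell,m}$. By Lemma 7(i) and (13), $M\ne0$ almost surely. Hence $\mathrm R^{\mu_t}\perp\mathrm R$, and so $\mu_t\perp\mathfrak m$.

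The second claim is trivial at $t=0$, so let $\gamma>0$. By (14), $M$ is almost surely a measurable function of the path $\psi$. By Lemma 7(ii) and (13), so is
$$
F(\xi_0)=\Big(e^{i\sqrt\gamma\,\mathrm{av}\,\xi_0},\ \big(\xi_0(Y_{\ell,m})\big)_{\ell\ge1,\,m}\Big).
$$
Thus $F(\xi_0)=G(\psi_0,B)$ almost surely, where $B$ is the bridge of $\psi$ and $G$ is Borel. Since $B$ is independent of $(\psi_0,\xi_0)$, Fubini's theorem lets us replace $B$ by a fixed path. So $\psi_0$ determines $\xi_0$ up to a constant in $2\pi\gamma^{-1/2}\mathbb Z$. The claim follows from (10). ∎

**Remark 5.** For $t>0$ the integer cannot be recovered. The potential $V_\varepsilon$ is invariant under the shift by $2\pi/\sqrt b$. So $\mu^\varepsilon$, and in the limit $\mu$, is quasi-invariant under this shift, with the Cameron–Martin density. The noise $Z$ is quasi-invariant under the constant shift that compensates for it in $X_t$.

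We now prove the two lemmas. The first makes precise the measurement described in Section 1.2.

**Lemma 6.** *For $\gamma\le\gamma_0$, $0<s<s'\le1$ and $f\in C^1$,*
$$
\big\|O_s(f)-O_{s'}(f)-\Omega_{s,s'}M(f)\big\|_{L^2(\mathbb P)}\lesssim\|f\|_{L^2}\,\Omega_{s,s'}^{1/2}+\|f\|_{C^1}\int_s^{s'}u^{\theta-c}\,\mathrm du .
$$

*Proof.* Assume $\|f\|_{C^1}=1$. We first work under $\mathrm Q^\varepsilon\otimes\mathrm R$ with $\varepsilon<s$. There $\psi=\tilde\psi+\sqrt r\,h$ and $\xi=\tilde\xi+\sqrt{1-r}\,h$, where $\tilde\psi,\tilde\xi$ are independent with law $\mathrm R$. Let $\tilde O,\tilde M$ be their Wick exponentials.

By Itô's formula, $O_s(f)-O_{s'}(f)$ is the sum of a martingale increment obeying (12) and of $\int_s^{s'}(-i\sqrt{cr})(O_uv_u)(f)\,\mathrm du$. The martingale accounts for the first term of the bound. By (10), $z_ue^{i\sqrt b\phi_u}=z\overline{O_u}M_u$. By Proposition 1(ii), the drift at scale $u$ is therefore
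$$
zc\iint f(x)k_u(x,y)\,O_u(x)\big(\overline{O_u}M_u-O_u\overline{M_u}\big)(y)\,\mathrm dx\,\mathrm dy,\tag{15}
$$
up to an error of order $u^{1-b-c/2}$.

Each triple product in (15) has modulus of order $u^{-c-\gamma/2}$. Call a term negligible if its $L^2$ norm is $\lesssim u^{-c-\gamma/2}u^{\alpha/2}$, a quantity which is at most $u^{\theta-c}$. The error above equals $u^{-c-\gamma/2}u^{1-b/2}$, so it is negligible.

Replace $f(x)$ by $f(y)$ and $h_u(x)$ by $h_u(y)$ in (15). The cost is $\lesssim u^{-c-\gamma/2}u^{1/4}$, which is also negligible. What remains is
$$
\omega_uM_u(f)+zc\,\Upsilon^-(f^-)-zc\,\Upsilon^+(f^+).
$$
Here $f^\pm$ are $f$ times imaginary exponentials of bounded multiples of $h_u$, so they are deterministically bounded in $C^{1/2}$. The two fields are
$$
\Upsilon^-(y)=\tilde M_u(y)\int k_u(x,y)\big[\tilde O_u(x)\overline{\tilde O_u(y)}-e^{cK_u(x,y)}\big]\mathrm dx,\qquad\Upsilon^+(y)=\overline{\tilde M_u(y)}\int k_u(x,y)\tilde O_u(x)\tilde O_u(y)\,\mathrm dx .
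$$

**Claim:** with $\delta=d(y,y')$,
$$
\big|\mathbb E\,\Upsilon^\pm(y)\overline{\Upsilon^\pm(y')}\big|\lesssim u^{-2c-\gamma}\min(1,\sqrt u/\delta).
$$
This is clear if $\delta\le\sqrt u$, so let $\delta>\sqrt u$. By independence, the factors $\tilde M_u$ contribute at most $Cu^{-\gamma}$. Call the integration variables $x,x'$. The region where $d(x,y)$ or $d(x',y')$ exceeds $\delta/4$ contributes $\lesssim u^{-2c-\gamma}e^{-\delta^2/Cu}$.

In the remaining region, all distances between $\{x,y\}$ and $\{x',y'\}$ are comparable to $\delta$. For $\Upsilon^-$, the square brackets have covariance $e^{cK_u(x,y)+cK_u(x',y')}(e^{c\,\Xi_u}-1)$, where
$$
\Xi_u=K_u(x,x')-K_u(x,y')-K_u(y,x')+K_u(y,y').\tag{16}
$$
By (3), $|\Xi_u|\lesssim d(x,y)/\delta$. Integrating against the kernels $k_u$ gives $Cu^{-2c}\sqrt u/\delta$. For $\Upsilon^+$, the four factors $\tilde O_u$ have expectation
$$
\exp c\big[K_u(x,x')+K_u(x,y')+K_u(y,x')+K_u(y,y')-K_u(x,y)-K_u(x',y')\big]\lesssim\delta^{-4c}.
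$$
This is at most $u^{-2c}\sqrt u/\delta$, because $4c\ge1$. The claim is proved.

**Conclusion.** The kernel of $A^{-\alpha}$ is $\lesssim d^{2\alpha-2}$. Since $\alpha<1/2$,
$$
\mathbb E\|\Upsilon^\pm\|_{H^{-\alpha}}^2\lesssim u^{-2c-\gamma}\int_0^\pi\delta^{2\alpha-1}\min(1,\sqrt u/\delta)\,\mathrm d\delta\lesssim u^{-2c-\gamma+\alpha}.
$$
As $C^{1/2}\subset H^\alpha$, the terms $\Upsilon^\pm(f^\pm)$ are negligible. This duality is pathwise, so the dependence between $f^\pm$ and $\Upsilon^\pm$ does not matter.

We have now proved the stated bound under $\mathrm Q^\varepsilon\otimes\mathrm R$ for $O_s(f)-O_{s'}(f)-\int_s^{s'}\omega_uM_u(f)\,\mathrm du$. This variable is bounded and depends only on scales $u\ge s$. By Proposition 1(ii)–(iii), the bound passes to $\mathrm P^\varepsilon\otimes\mathrm R$ and then to $\mathbb P$. Finally, (12), (13) and the Burkholder–Davis–Gundy inequality give
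$$
\|(M_u-M)(f)\|_{L^2(\mathbb P)}\lesssim\|(M_u-M)(f)\|_{L^4(\mathrm R)}\lesssim u^{(1-\gamma)/2}\le u^\theta.\qquad∎
$$

**Lemma 7.** *Let $\xi\sim\mathrm R$ and $0\le\gamma\le1/2$.*

(i) *For every $\delta>0$ there are $\eta,L_0>0$, independent of $\gamma$, such that $\mathrm R(\|\Pi_LM\|_{L^2}\le\eta L^\gamma)\le\delta$ for $L\ge L_0$. In particular $M\neq0$ almost surely.*

(ii) *If $\gamma>0$, then $e^{i\sqrt\gamma\,\mathrm{av}\,\xi_0}$ and all $\xi_0(Y_{\ell,m})$ with $\ell\ge1$ are almost surely measurable functions of $M$.*

*Proof.* (i) Let $s=\Lambda/L^2\le1$ with $\Lambda\ge1$, and let $a=|M_s|\asymp s^{-\gamma/2}$. By (3), $\mathbb E\|\nabla M_s\|^2_{L^2}\lesssim a^2/s$. Hence $\mathbb E\|M_s-\Pi_LM_s\|_{L^2}^2\lesssim a^2/\Lambda$. As $\|M_s\|_{L^2}=\sqrt{4\pi}\,a$, we have $\|\Pi_LM_s\|_{L^2}\ge a$ outside an event of probability $C/\Lambda$.

When this holds, let $f=\overline{\Pi_LM_s}/\|\Pi_LM_s\|_{L^2}$, which is known at scale $s$. By (12), the conditional second moment of $(M-M_s)(f)$ is $\lesssim sa^2$. So $\|\Pi_LM\|_{L^2}\ge|M(f)|\ge a/2$ outside an event of probability $C/\Lambda+Cs$. Choose $\Lambda$ large, and then $L_0$ large.

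(ii) We follow [AJ21]. Fix $Y=Y_{\ell,m}$ with $\ell\ge1$, and a non-zero $\chi\in C_c^\infty(1,2)$ with $\chi\ge0$. Constants may now depend on both. For small $\eta$ put
$$
q_\eta(x,y)=\eta^{-4}\chi(d/\eta)\,(Y(x)-Y(y)).
$$
Then $|q_\eta|\lesssim\eta^{-3}\mathbf 1_{d\le2\eta}$ and $\iint q_\eta=0$. By the Funk–Hecke formula, with $\mathrm{Leg}_\ell$ the Legendre polynomial,
$$
\iint q_\eta(x,y)(g(x)-g(y))=\tau_\eta\,g(Y),\qquad\tau_\eta=2\eta^{-4}\!\int\chi(d/\eta)\big(1-\mathrm{Leg}_\ell(\cos d)\big)\mathrm dy\xrightarrow[\eta\to0]{}\tau>0.\tag{17}
$$
Define
$$
G_{\eta,s}=\iint q_\eta(x,y)\,e^{-\gamma K_s(x,y)}M_s(x)\overline{M_s(y)}\,\mathrm dx\,\mathrm dy .
$$
The factor multiplying $q_\eta$ is the Wick exponential of $i\sqrt\gamma(\xi_s(x)-\xi_s(y))$, so $G_{\eta,s}$ is a martingale in $s$. The support of $q_\eta$ avoids the diagonal. Hence $G_{\eta,s}$ converges to $G_\eta=(M\otimes\overline M)(q_\eta e^{-\gamma K_0})$, which is a function of $M$.

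We show that $G_\eta$ is bounded in $L^2$. With $\Xi$ as in (16), we have $\Xi_s\le K_0(x,x')+K_0(y,y')$. Dominated convergence gives
$$
\sup_s\mathbb E|G_{\eta,s}|^2=\iiiint q_\eta(x,y)\,q_\eta(x',y')\,e^{\gamma\Xi_0}.
$$
Split $e^{\gamma\Xi_0}$ into $1+\gamma\Xi_0$ and a remainder. The constant contributes zero. The linear term contributes $\gamma\tau_\eta^2\langle Y,K_0Y\rangle$, by (17). For the remainder there are two regions.

* If $d(x,x')\ge10\eta$, then (3) bounds the remainder by $C\eta^4/d(x,x')^4$. Its contribution is $\lesssim\eta^{-2}\int_\eta^\pi\eta^4\delta^{-3}\,\mathrm d\delta\lesssim1$.
* If $d(x,x')<10\eta$, all four points lie within $14\eta$ of each other, and $\Xi_0=2\log\frac{d(x,y')d(y,x')}{d(x,x')d(y,y')}+O(1)$. The singularities are integrable, so the modulus of the remainder has integral $\lesssim\eta^6$. This cancels the factor $\eta^{-6}$ from the two $q_\eta$.

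Thus $\sup_\eta\mathbb E|G_\eta|^2<\infty$ and $\mathbb E[G_\eta|\mathcal F_s]=G_{\eta,s}$. For fixed $s$, Taylor expansion and (17) give $G_{\eta,s}=i\sqrt\gamma\,\tau_\eta\,\xi_s(Y)+O_s(\eta)$ in $L^2$. Every weak limit point of $G_\eta$ therefore equals $i\sqrt\gamma\,\tau\,\xi_0(Y)$. Since $L^2(\sigma(M))$ is weakly closed, $\xi_0(Y)$ is a function of $M$.

It remains to treat the average. The conditional expectation $\mathbb E[M_s|\xi_0]$ is the Wick exponential of $i\sqrt\gamma\,e^{-sA}\xi_0$, and it has the law of $M_{2s}$. So $\mathbb E[M(f)|\xi_0]$ has the same $L^2$ norm as $M(f)$, and hence $M=\lim_s\mathbb E[M_s|\xi_0]$. This shows that $e^{-i\sqrt\gamma\,\mathrm{av}\,\xi_0}M$ is a function of the non-constant modes of $\xi_0$, and therefore of $M$. Since $M\ne0$, the phase is a function of $M$ too. ∎

Theorem 4 has a direct consequence for the training loss. Write $\Phi^\perp=\Phi-\mathrm{av}\,\Phi$.

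**Corollary 8.** *The optimal loss $\mathrm{Loss}(t)=\mathbb E\|X_0^\perp-\mathbb E[X_0^\perp|X_t]\|^2_{\mathrm H}$ vanishes on $[0,t_*]$ and tends to zero as $t\downarrow t_*$. For $t\le t_*$, the finite-resolution denoisers $\mathbb E[X_0^\perp|\Pi_LX_t]$ converge to $X_0^\perp$ in mean square as $L\to\infty$.*

*Proof.* The statements for $t\le t_*$ follow from Theorem 4 and martingale convergence. By the Markov property, $\mathbb E[X_0^\perp|X_t]=\mathbb E[X_0^\perp|X_u,\,u\ge t]$. As $t\downarrow t_*$ these $\sigma$-fields increase. By path continuity, $X_{t_*}$ is measurable for their limit. Martingale convergence concludes the proof. ∎

**Remark 9.** The injective map $(4\pi)^{-1/2}A^{1/2-\beta}$ sends $\mathfrak m$ to the Whittle–Matérn law $\mathfrak m^{\kappa,\beta}$ of [Gre25, Section 4.1], and sends (1) to the corresponding noising. By Proposition 1(ii), $\mu$ is carried by $H^{-\delta}$ for every $\delta>0$. For $\beta>1/2$, the image of $\mu$ is thus an isotropic field in $L^2(\mathbb S^2)$. All three theorems hold for it, with the same $t_*$ and a rescaled lattice of constants.

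## 5. Entropy and Fisher information near the critical time

**Theorem 10.** *The quantities $\mathscr H(\mu_t|\mathfrak m)$ and $I(\mu_t|\mathfrak m)$ are finite for all $t>t_*$. As $t\downarrow t_*$,*
$$
\mathscr H(\mu_t|\mathfrak m)\asymp(t-t_*)^{-\frac1{2-b}},\qquad I(\mu_t|\mathfrak m)\asymp(t-t_*)^{-\frac{3-b}{2-b}} .
$$

*Proof.* Put $\lambda=(1-c)^{-1}$, which is comparable to $(t-t_*)^{-1}$ near $t_*$. Jensen's inequality gives $\mathscr H(\mu_t|\mathfrak m)\le\log\int\rho_t^2\,\mathrm d\mathfrak m$. So finiteness and the upper bound for the entropy follow from (11).

For the lower bound, take $t$ close enough to $t_*$ that $\gamma\le\gamma_0$. Since $c<1$, the limit $O_0=\lim_sO_s$ exists under $\mathrm R$, and hence under $\mathbb P$. Set
$$
s'=e^{-\lambda},\qquad S=O_0-O_{s'},\qquad L=\lfloor\eta\lambda^{1/(4-2b)}\rfloor,
$$
with $\eta\in(0,1)$ to be chosen. Then $L\le\lambda$ and $\int_0^{s'}u^{-c}\,\mathrm du=\lambda/e$, so $\Omega_{0,s'}\asymp\lambda$. We compare the size of $\Pi_LS$ under the two laws of $\psi$.

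Under $\mathrm R$, (12) gives $\mathbb E\exp(\operatorname{Re}S(f))\le\exp(C\lambda\|f\|^2_{L^2})$ for complex $f$. Take $f=\delta\lambda^{-1/2}G$, where $G$ is an independent standard Gaussian vector in the complex range of $\Pi_L$. This space has real dimension $2(L+1)^2$. For a small fixed $\delta$, integration over $G$ yields
$$
\log\mathbb E_{\mathrm R}\exp\Big(\frac{\delta^2}{2\lambda}\|\Pi_LS\|^2_{L^2}\Big)\le CL^2.\tag{18}
$$

Under $\mathbb P$, apply Lemma 6 and Fatou's lemma to each $Y_{\ell,m}$ with $\ell\le L$. We have $\|Y_{\ell,m}\|_{C^1}\lesssim\lambda^{3/2}$ and $\int_0^{s'}u^{\theta-c}\,\mathrm du\lesssim e^{-\theta\lambda}$. Therefore
$$
\mathbb E_{\mathbb P}\|\Pi_L(S-\Omega_{0,s'}M)\|_{L^2}^2\lesssim\lambda L^2 .
$$
For large $L$, Lemma 7(i) and (13) give $\mathbb E_{\mathbb P}\|\Pi_LM\|^2_{L^2}\gtrsim L^{2\gamma}\ge L^{2b-2}$. Hence
$$
\mathbb E_{\mathbb P}\|\Pi_LS\|^2_{L^2}\ge C^{-1}\lambda^2L^{2b-2}-C\lambda L^2.\tag{19}
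$$
The Donsker–Varadhan inequality, applied with (18) and (19), gives
$$
\mathscr H(\mu_t|\mathfrak m)=\mathscr H(\mathrm R^{\mu_t}|\mathrm R)\ge L^2\big(C^{-1}\lambda L^{2b-4}-C\big)\ge L^2\big(C^{-1}\eta^{2b-4}-C\big).
$$
The constant $C$ does not depend on $\eta$. For small fixed $\eta$ and large $\lambda$, the right-hand side is at least $L^2\asymp\lambda^{1/(2-b)}$.

For the Fisher information, write $\mathscr H_\tau$ and $I_\tau$ for the two quantities at time $t_*+\tau$. Along the OU flow $I_\tau$ is non-increasing, and de Bruijn's identity reads
$$
\mathscr H_\tau-\mathscr H_{\tau'}=2\int_\tau^{\tau'}I_u\,\mathrm du,\qquad0<\tau<\tau'.
$$
These facts are classical in finite dimension [BGL14, Chapter 5]. They extend to $\mathrm H$ by monotone convergence along the projections $\Pi_L$. For any $n>1$ they imply
$$
\frac{\mathscr H_\tau-\mathscr H_{n\tau}}{2n\tau}\le I_\tau\le\frac{\mathscr H_{\tau/2}}{\tau}.
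$$
By the two-sided entropy bound, there is a fixed $n$ with $\mathscr H_{n\tau}\le\mathscr H_\tau/2$ for all small $\tau$. Hence $I_\tau\asymp\mathscr H_\tau/\tau$. ∎

**Remark 11.** The angular power spectrum gives no sign of this transition. Let $C_\ell^\mu$ and $C_\ell$ be the spectra of $\mu$ and $\mathfrak m$. The spectrum of $\mu_t$ is $e^{-t}C^\mu_\ell+(1-e^{-t})C_\ell$. For any $t>t_*$, Bessel's inequality for $\rho_t$ in the second Wiener chaos gives
$$
\sum_{\ell\ge0}(2\ell+1)\big(C^\mu_\ell/C_\ell-1\big)^2\le2e^{2t}\int\rho_t^2\,\mathrm d\mathfrak m<\infty .
$$
So the spectrum meets the summability criterion for equivalence of Gaussian laws already at time zero.
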